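\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lto}{\rightsquigarrow}

\begin{document}

\title{Time-optimal vaccination in state-dependent SIR models:
an exact growth rate criterion for a single switch and sharp switching bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
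\maketitle

\begin{abstract}
Consider vaccination in minimum time for a susceptible, infected, and
recovered (SIR) model with transmission and recovery rates $\beta(S,I)$ and
$\gamma(S,I)$.  Park, Jang and Kim proved that optimal controls switch at most
once, from no vaccination to full vaccination, provided that
$\beta+I\partial_I\beta>0$ and that the growth rate $\rho=\beta S-\gamma$
satisfies $G:=\partial_S\rho>0$.  We treat every $C^1$ growth rate that is not
constant in $S$ on any interval, and determine exactly which switching
patterns occur in optimal controls of models with that growth rate and an
arbitrary vaccination capacity.  This yields an explicit necessary and
sufficient condition on $\rho$ for all these models to have the single switch
property.  The condition is weaker than $G>0$, and the hypothesis on
$\beta+I\partial_I\beta$ is not needed.  If $G$ vanishes only on $k$ lines
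$S=\mathrm{const}$, every optimal control is bang-bang with at most $2k+1$
switches, and with at most $k+1$ when $\beta+I\partial_I\beta>0$.  Both bounds
are attained for every $k$.  For the two families in which two switches had
been found numerically, every optimal control has the form $1\to0\to1$, with
some phases possibly empty.  For suitable parameters we prove that all three
phases are present.
\end{abstract}

\noindent\textbf{Keywords:} time-optimal vaccination, state-dependent SIR
model, nonmonotone incidence, bang-bang control, number of switches

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49K15, 49J30, 92D30

\section{Introduction}\label{sec:intro}

The susceptible, infected, and recovered (SIR) model of \citet{KM} is the
standard setting for the study of vaccination schedules by optimal control.
The objective in this paper is the \emph{minimum eradication time}: the
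infected fraction must be brought down to a given threshold as early as
possible.  Since infection also removes susceptible individuals, it can be
optimal to withhold a vaccine.  The structural question is how often an
optimal campaign can start and stop.

For constant rates, \citet{Bolzoni} showed that the campaign starts once, not
after the peak of infection if it is delayed at all, and never stops.
\citet{Hynd} characterized the starting time by dynamic programming, and
\citet{JangKim} studied the value function for rates that vary in time.

Behavioral responses and limited treatment capacity lead to rates
$\beta(S,I)$ and $\gamma(S,I)$ that depend on the state \citep{CapassoSerio}.
The closest earlier work is \citet[Theorem~1]{PJK}.  It proves that every
optimal control is bang-bang with at most one switch, from $0$ to $1$, if
\begin{equation}\label{eq:PJK}
\beta+I\partial_I\beta>0
\qquad\text{and}\qquad
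G:=\partial_S\rho>0,\qquad \rho:=\beta S-\gamma .
\end{equation}
The first inequality excludes incidence that falls at high prevalence, such as
that of \citet{XiaoRuan}.  For two parameter sets violating the second,
\citet{PJK} computed controls with two switches that improve on the best
computed single switch control.  They left open whether $G>0$ is necessary,
whether singular arcs occur when it fails, and how many switches the true
optimum has in their examples.

Locally, time-optimal controls of planar systems are well understood through
the clock form method \citep{Miele,HermesLaSalle} and the theory of ordinary
points \citep{Sussmann,BoscainPiccoli}; see \citet{MolinaRapaport} for a use
of the clock form in epidemic control.  In our setting this theory says that
the sign of $\rho G$ fixes the direction in which a switch can occur.  Our
Lemma~\ref{lem:exchange} is a version of this classical fact.  The local
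theory does not say whether a permitted sequence of switches is ever globally
optimal.  We show that every such sequence is optimal for some model with the
given growth rate, and this converse is what makes our conditions exact.

\medskip
\noindent\textbf{Contributions.}
Fix the threshold, and let $\cM(\rho)$ be the class of all models with growth
rate $\rho$ and any maximal vaccination rate.  The rates are positive and
$C^1$.  In the first two items, $\rho$ is assumed not to be constant in $S$ on
any interval.

\begin{itemize}[leftmargin=16pt]
\item We classify the optimal switching patterns
(Theorem~\ref{thm:patterns}).  A sequence of vaccination phases and pauses
occurs in an optimal control of some model in $\cM(\rho)$ if and only if an
admissible curve visits $\{\rho G<0\}$ and $\{\rho G>0\}$ in the
corresponding order.

\item We give an explicit necessary and sufficient condition on $\rho$ for
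the single switch property to hold throughout $\cM(\rho)$
(Theorem~\ref{thm:single}).  It holds whenever $\rho$ is strictly increasing
in $S$, and for some nonmonotone $\rho$ as well.  Thus the first hypothesis in
\eqref{eq:PJK} is removed and the second is replaced by its weakest possible
form.

\item If $G$ vanishes only on $k$ lines $S=\mathrm{const}$, optimal controls
are bang-bang with at most $2k+1$ switches.  Under
$\beta+I\partial_I\beta>0$ the bound is $k+1$.  Both are attained for every
$k$ (Theorem~\ref{thm:count}), so the incidence condition affects the count
precisely when $k\ge1$.  If $G$ vanishes on a slanted line, the optimal
control can be singular (Remark~\ref{rem:singular}).

\item In the two families used for the numerical counterexamples of
\citet{PJK}, every optimal control has the form $1\to0\to1$, with some phases
possibly empty (Corollary~\ref{cor:ridge}).  If $\rho=0$ and $G<0$ at the
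initial state, and the threshold and the vaccination capacity are small, there
are exactly two switches (Proposition~\ref{prop:two}).
\end{itemize}

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:problem} sets out the model and defines patterns and routes.
Section~\ref{sec:comparison} derives a necessary condition for a pattern, and
Section~\ref{sec:PMP} shows that it is sufficient.
Section~\ref{sec:single} proves the single switch criterion.
Section~\ref{sec:count} contains the switching bounds and the examples.

\section{Problem formulation}\label{sec:problem}

\subsection{Controlled SIR dynamics}

The state $z=(S,I)$ obeys
\begin{equation}\label{eq:SIR}
\begin{cases}
\dot S=-\beta(S,I)\,S\,I-U u(t)\,S,\\
\dot I=\beta(S,I)\,S\,I-\gamma(S,I)\,I=\rho(S,I)\,I,
\end{cases}
\end{equation}
where $u$ is measurable with values in $[0,1]$ and $U>0$ is the vaccination
capacity.  Fix $\eps\in(0,1)$.  A control is \emph{optimal} if it minimizes
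$T=\inf\{t\ge0:I(t)\le\eps\}$.  We write
\[
\Omega=\{S>0,\ I>0,\ S+I\le1\},\qquad
\Delta=\{S>0,\ I>\eps,\ S+I<1\}.
\]
The $S$ axis is horizontal.  Subscripts on $\beta$ and $\rho$ denote partial
derivatives, and $G=\rho_S$.

\begin{assumption}\label{ass:main}
The following hold throughout the paper.
\begin{enumerate}[label=(A\arabic*)]
\item $\beta$ and $\gamma$ are $C^1$ near $\overline\Omega$ and positive on
$\overline\Omega$.
\item The initial state $(S_0,I_0)$ lies in $\Omega$, and $I_0>\eps$.
\end{enumerate}
\end{assumption}

The incidence condition of \citet{PJK},
\begin{equation}\tag{A3}\label{A3}
\beta+I\beta_I>0\quad\text{on }\Omega,
\end{equation}
is assumed only where we say so.

Let $\gamma_{\min}=\min_{\overline\Omega}\gamma$ and
$\beta_{\max}=\max_{\overline\Omega}\beta$.  Along any trajectory $S$ and $I$
stay positive, $S$ decreases strictly, and
$\frac{\de}{\de t}(S+I)\le-\gamma_{\min}I$.  Hence
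\begin{equation}\label{eq:intI}
\int_0^\infty I\,\de t\le\frac1{\gamma_{\min}},\qquad
T\le\frac1{\gamma_{\min}\eps},\qquad
z(t)\in\Delta\quad\text{for }0<t<T .
\end{equation}
The velocity sets are compact segments, so an optimal control exists by the
theorem of \citet{Filippov}.

\subsection{Growth rates, patterns and routes}

By a \emph{growth rate} we mean a function $\rho$ that is $C^1$ near
$\overline\Omega$ and satisfies $\rho(0,I)<0$ for $0\le I\le1$.  We fix
$S_\flat>0$ such that
\begin{equation}\label{eq:flat}
\rho<0\quad\text{on }\overline\Omega\cap\{S\le S_\flat\}.
\end{equation}
A $C^1$ function $\beta$ is \emph{compatible} with $\rho$ if $\beta>0$ and
$\beta S>\rho$ on $\overline\Omega$, that is, if $\beta$ and
$\gamma:=\beta S-\rho$ satisfy (A1).  Large constants are compatible by
\eqref{eq:flat}.  The class $\cM(\rho)$ consists of the systems \eqref{eq:SIR}
with $\beta$ compatible, $\gamma=\beta S-\rho$ and $U>0$.  If time is rescaled
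so that $U=1$, as in \citet{PJK}, these are the models whose growth rate is a
positive multiple of $\rho$.  The condition $G>0$ holds either for all of them
or for none.

\begin{assumption}[No flat pieces]\label{ass:N}
For no $I\in(\eps,1)$ is $\rho(\cdot,I)$ constant on a nondegenerate
subinterval of $[0,1-I]$.
\end{assumption}

Some hypothesis of this kind is needed for statements about all optimal
controls, since every control is optimal when $\rho\equiv-1$.  Define the open
sets
\[
D_0=\{z\in\Delta:\rho G>0\},\qquad D_1=\{z\in\Delta:\rho G<0\}.
\]
Lowering $S$ decreases $|\rho|$ in $D_0$ and increases it in $D_1$.

\begin{defn}
A \emph{pattern} is a word $\sigma=\sigma_1\cdots\sigma_m$ in which the
letters $0$ and $1$ alternate.  A control $u$ \emph{contains} $\sigma$ if it
has Lebesgue points $0<t_1<\dots<t_m<T$ with $u(t_j)\ne1-\sigma_j$ for all
$j$.
\end{defn}

A control with values in $(0,1)$ on a subset of $(0,T)$ of positive measure
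contains every pattern.  Consequently $u$ is, up to a null set, bang-bang with
at most $N$ switches if and only if it contains no pattern of length $N+2$.
Likewise, $u$ does not contain $10$ if and only if there is $\tau\in[0,T]$
with
\begin{equation}\label{eq:single}
u=0\ \text{ a.e. on }(0,\tau),\qquad u=1\ \text{ a.e. on }(\tau,T).
\end{equation}
This is the single switch form in the theorem of \citet{PJK}.

\begin{defn}
A \emph{route} is a Lipschitz graph $I=J(S)$ in $\Delta$, over a nondegenerate
compact interval, such that for some measurable $\theta$ and some $c>0$,
\begin{equation}\label{eq:route}
J'=-\theta(S)\,\rho(S,J),\qquad c\le\theta\le1/c,\qquad
\theta(S)\,\rho(S,J)\le1-c\qquad\text{a.e.}
\end{equation}
Routes are traversed from right to left.  We write $P\lto Q$ if a route leads
from $P$ to $Q$.
\end{defn}

Along a route $S$ and $S+I$ decrease, while $I$ moves according to the sign of
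$\rho$.  Routes depend on $\rho$ alone.

\begin{lem}\label{lem:routes}
\begin{enumerate}[label=(\roman*)]
\item The relation $\lto$ is transitive.  Every trajectory of a model in
$\cM(\rho)$ satisfies $z(t')\lto z(t'')$ for $0<t'<t''<T$.
\item Every compact horizontal segment in $\Delta$ is a uniform limit of
routes starting at its right end.  Every route can be prolonged at both ends.
\item Under Assumption~\ref{ass:N}, the set $\{(P,Q):P\lto Q\}$ is open.
\item A route on which $G\ge0$ cannot lead from $\{\rho\le0\}$ to
$\{\rho>0\}$.  A route on which $G\le0$ cannot lead from $\{\rho\ge0\}$ to
$\{\rho<0\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Routes can be concatenated.  A trajectory solves the equation in
\eqref{eq:route} with $\theta=I/(S(\beta I+Uu))$, which lies between positive
constants.  Where $\rho>0$ we have
$\theta\rho\le\rho/(\beta S)\le1-\gamma_{\min}/\beta_{\max}$.

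(ii) Solve the equation in \eqref{eq:route} with a small constant $\theta$.

(iii) Let $J$ lead from $P=(S_P,I_P)$ to $Q=(S_Q,I_Q)$, and prolong it at both
ends.  If $\rho(S,J(S))$ vanished on all of $[S_Q,S_P]$, then $J$ would be
constant there, contradicting Assumption~\ref{ass:N}.  So $\rho(S,J(S))$ has a
strict sign on some nondegenerate interval $E\subset(S_Q,S_P)$.  Let
$J_{P',h}$ be the solution through $P'$ of the equation in \eqref{eq:route}
with coefficient $\theta+h\mathbf 1_E$.  It depends continuously on $(P',h)$,
and there is $h_0>0$ such that it is a route for $|h|\le h_0$ and $P'$ near
$P$.  The difference $d=J_{P,h}-J$ satisfies
\[
d'=b(S)\,d-h\,\mathbf 1_E(S)\,\rho(S,J(S)),\qquad d(S_P)=0,
\]
with $b$ bounded.  Hence the two numbers $J_{P,\pm h_0}(S_Q)-I_Q$ are nonzero
and have opposite signs.  This persists when $(P,Q)$ is replaced by a nearby
pair $(P',Q')$.  The intermediate value theorem then gives an $h$ for which
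$J_{P',h}$ passes through $Q'$.

(iv) The function $r(S)=\rho(S,J(S))$ satisfies $r'=G-\theta\rho_Ir$.  Thus
$r\exp(\int\theta\rho_I\,\de S)$ is nondecreasing in $S$ if $G\ge0$, and
nonincreasing if $G\le0$.
\end{proof}

\section{Comparison of trajectories and a necessary condition for a pattern}
\label{sec:comparison}

In this section Assumption~\ref{ass:N} holds, and $u$ is an optimal control
for a model in $\cM(\rho)$, with trajectory $z$ and eradication time $T$.  The
maximum principle is not used.

\subsection{A local exchange}

In a region where $\rho\ne0$, a trajectory starting at time $t'$ can be
parametrized by $\eta=|\log(I/I(t'))|$.  Then
\begin{equation}\label{eq:eta}
\frac{\de S}{\de\eta}=F_u(S,\eta):=-\frac{(\beta I+Uu)S}{|\rho|},
\qquad
\frac{\de t}{\de\eta}=\frac1{|\rho|},
\end{equation}
and $F_u$ is strictly decreasing in $u$.  Of two arcs between the same levels
of $I$, the one with the larger $|\rho|$ is faster.  This is the clock form
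comparison of \citet{Miele}.

\begin{lem}\label{lem:exchange}
Let $i\in\{0,1\}$ and $0<t_0<t_1\le T$.  Suppose that $t_0$ is a Lebesgue
point with $u(t_0)\ne1-i$, and that $z(t)\notin\overline{D_i}$ for
$t_0<t<t_1$.  Then $u=i$ a.e.\ on $(t_0,t_1)$.
\end{lem}

\begin{proof}
Let $i=1$ and fix $t_*\in(t_0,t_1)$.  On an open rectangle $R\subset\Delta$
around $z(t_*)$ we have $\partial_S(\rho^2)\ge0$.  By Assumption~\ref{ass:N},
$|\rho|$ is strictly increasing in $S$ on $R$, and so it has no zero there.
Take $t'<t_*<t''$ close to $t_*$, and write the arc $z|_{[t',t'']}$ as
$S=s(\eta)$, $0\le\eta\le\ell$.  Define $s_0$ and $s_1$ by
\[
s_0'=F_0(s_0,\eta),\quad s_0(0)=s(0),\qquad\qquad
s_1'=F_1(s_1,\eta),\quad s_1(\ell)=s(\ell).
\]
If $t''-t'$ is small, both curves stay in $R$ for $0\le\eta\le\ell$.  Since
$F_1(s,\eta)\le s'\le F_0(s,\eta)$, scalar comparison gives $s\le s_0$ and
$s\le s_1$.  In particular $s_0-s_1$ is nonpositive at $0$ and nonnegative at
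$\ell$, so it vanishes at some $\eta_*$.  Let $\tilde s=s_0$ on $[0,\eta_*]$
and $\tilde s=s_1$ on $[\eta_*,\ell]$.  This is a trajectory from $z(t')$ to
$z(t'')$ with $\tilde s\ge s$.  By \eqref{eq:eta} it is strictly faster unless
$\tilde s=s$.  Optimality therefore forces $\tilde s=s$.

Thus, near each point of $(t_0,t_1)$, the control agrees a.e.\ with a
nondecreasing function with values in $\{0,1\}$.  The same is then true on the
whole interval.  An initial phase with $u=0$ would give $u(t_0)=0$, so $u=1$
a.e.

For $i=0$, $|\rho|$ is strictly decreasing in $S$ on $R$.  We use $F_1$
forward from $0$ and $F_0$ backward from $\ell$.  Both solutions are at most
$s$, and the same argument shows that $u$ is nonincreasing with values in
$\{0,1\}$.  Since $u(t_0)\ne1$, it vanishes a.e.
\end{proof}

\subsection{The final phase}

A trajectory may reach $\{I=\eps\}$ tangentially when $G$ has no fixed sign.
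The next lemma covers this case as well.

\begin{lem}\label{lem:terminal}
Let $i\in\{0,1\}$, and let $t_0\in(0,T)$ be a Lebesgue point with
$u(t_0)\ne1-i$.  Then $z(t_0)\lto Q$ for some $Q\in D_i$.
\end{lem}

\begin{proof}
The set $\cR=\{Q:z(t_0)\lto Q\}$ is open and contains $z(t)$ for $t_0<t<T$, by
Lemma~\ref{lem:routes}.  Suppose that $\cR\cap D_i=\emptyset$.  As both sets
are open, neither meets the closure of the other.  Lemma~\ref{lem:exchange}
gives $u=i$ a.e.\ on $(t_0,T)$.

\emph{The exit is transversal.}  Let $i=1$ and $t_0<t<T$.  By
Lemma~\ref{lem:routes}(ii), the horizontal segment to the left of $z(t)$ lies
in $\overline\cR$.  Hence $\partial_S(\rho^2)\ge0$ on it, and
$|\rho(z(t))|\ge|\rho(0,I(t))|\ge\gamma_{\min}$.  If instead $i=0$, then
$\rho G\le0$ along the trajectory on $(t_0,T)$, so
\[
\frac{\de}{\de t}\rho^2=2\rho G\dot S+2I\rho_I\rho^2\ge-C\rho^2 .
\]
Moreover $\rho$ does not vanish identically on this interval, because
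$I(t_0)>I(T)$.  In both cases $\rho(z(T))\ne0$.  Since $T$ is the first
hitting time, $\rho(z(T))<0$.

\emph{The opposite control is faster.}  Take $t'\in(t_0,T)$ close to $T$ and
put $\ell=\log(I(t')/\eps)$.  For a constant $v\in[0,1]$, let $s_v$ solve
$s_v'=F_v(s_v,\eta)$ with $s_v(0)=S(t')$.  These trajectories stay in
$\{\rho<0\}$ for $0\le\eta\le\ell$, and $s_1<s_0$ on $(0,\ell]$.  At each
level $\eta\in(0,\ell)$ they cover the horizontal segment from $s_1(\eta)$ to
$s_0(\eta)$, which therefore lies in $\cR$.  By Assumption~\ref{ass:N},
$|\rho|$ is strictly increasing on this segment if $i=1$ and strictly
decreasing if $i=0$.  So $s_{1-i}$ reaches the threshold strictly sooner than
$s_i$, which contradicts optimality.
\end{proof}

\begin{prop}\label{prop:necessary}
Under Assumption~\ref{ass:N}, if an optimal control contains
$\sigma_1\cdots\sigma_m$, then there are points $Q_j\in D_{\sigma_j}$ with
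$Q_1\lto\cdots\lto Q_m$.
\end{prop}

\begin{proof}
Let $t_1<\dots<t_m$ be the Lebesgue points in the definition.  For $j<m$, the
set $\{Q:z(t_j)\lto Q\lto z(t_{j+1})\}$ is open and contains $z(t)$ for
$t_j<t<t_{j+1}$.  If it did not meet $D_{\sigma_j}$,
Lemma~\ref{lem:exchange} would give $u=\sigma_j$ a.e.\ on $(t_j,t_{j+1})$.
Then $u(t_{j+1})=\sigma_j=1-\sigma_{j+1}$, which is false.  Hence the set
contains a point $Q_j\in D_{\sigma_j}$.  Lemma~\ref{lem:terminal} provides
$Q_m\in D_{\sigma_m}$ with $z(t_m)\lto Q_m$, and transitivity finishes the
proof.
\end{proof}

\section{Pontryagin analysis and the classification of optimal patterns}
\label{sec:PMP}

We now prove the converse of Proposition~\ref{prop:necessary}.  For small $U$,
all optimal controls have nearly the same switching function.  Its signs can
be prescribed by changing $\beta_I$ along the unvaccinated trajectory while
keeping $\rho$ fixed.

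\subsection{Adjoint system and switching function}

Let $u$ be optimal, and set
$H=\lambda_0-\lambda_S(\beta I+Uu)S+\lambda_I\rho I$.  By the maximum
principle for the target $\{I\le\eps\}$ \citep{PMP,Vinter}, there are
$\lambda_0\ge0$ and an absolutely continuous $\lambda=(\lambda_S,\lambda_I)$,
not both zero, with the following properties.  For a.e.\ $t$ we have
$\dot\lambda=-\nabla_zH$, the value $u(t)$ minimizes $H$ over $[0,1]$, and
$H=0$.  Moreover $\lambda_S(T)=0$ and $\lambda_I(T)\ge0$.

In the variables $\psi=-\lambda_SS$ and $p=\lambda_II$ of \citet{PJK}, the
adjoint system reads
\begin{equation}\label{eq:adjoint}
\dot\psi=\beta_SSI\,\psi+pSG,\qquad
\dot p=-I(\beta+I\beta_I)\,\psi-I\rho_I\,p,\qquad\psi(T)=0 .
\end{equation}
The identity $H=0$ becomes
\[
w:=\lambda_0+\rho p=-(\beta I+Uu)\,\psi\qquad\text{a.e.}
\]
Since $w$ and $\psi$ are continuous and $\beta I+Uu$ lies between positive
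constants on $[0,T]$, they have opposite signs and the same zeros.  Hence
$w(T)=0$, and
\begin{equation}\label{eq:rule}
u=1\ \text{ a.e. on }\{w>0\},\qquad u=0\ \text{ a.e. on }\{w<0\}.
\end{equation}
Eliminating $\psi$ gives a scalar equation for $p$,
\begin{equation}\label{eq:p}
\dot p=\kappa\,(\lambda_0+\rho p)-I\rho_I\,p,\qquad
\kappa:=\frac{I(\beta+I\beta_I)}{\beta I+Uu}.
\end{equation}
Finally, $p(T)>0$.  Otherwise $\lambda(T)=0$, so that $\lambda\equiv0$ and
$\lambda_0=w(T)=0$.

\subsection{Small vaccination capacity}

Fix the rates and the initial state.  Let $\bar z=(\bar S,\bar I)$ be the
trajectory with $u\equiv0$, and let $\bar T$ be its eradication time.  We say
that $\bar z$ \emph{exits transversally} if $\rho(\bar z(\bar T))<0$.  In that
case we define $\bar p$ and $\bar w$ along $\bar z$ by
\begin{equation}\label{eq:pbar}
\dot{\bar p}=\bar\kappa\,\bar w-I\rho_I\,\bar p,\qquad
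\bar w=1+\rho\bar p,\qquad
\bar\kappa=1+\frac{I\beta_I}{\beta},\qquad
\bar p(\bar T)=-\frac1{\rho(\bar z(\bar T))}.
\end{equation}
Since $\dot\rho=G\dot S+I\rho_I\rho$, we have
\begin{equation}\label{eq:wbar}
\dot{\bar w}=G\dot S\,\bar p+\rho\bar\kappa\,\bar w .
\end{equation}

\begin{lem}\label{lem:slow}
Suppose that $\bar z$ exits transversally, and let $E\subset[0,\bar T)$ be a
compact interval on which $\bar w>0$ (respectively, $\bar w<0$).  For all
sufficiently small $U$, every optimal control has $E\subset[0,T)$ and equals
$1$ (respectively, $0$) a.e.\ on $E$.
\end{lem}

\begin{proof}
Let $U_\nu\to0$, and let $u_\nu$ be any optimal control for the capacity
$U_\nu$.  By Gronwall's inequality $z_\nu\to\bar z$ uniformly on
$[0,\bar T+1]$.  We have $\bar I>\eps$ before $\bar T$ and $\bar I<\eps$ just
after it, so $T_\nu\to\bar T$.  For large $\nu$, therefore,
$\lambda_0=-\rho(z_\nu(T_\nu))\,p_\nu(T_\nu)>0$, and we normalize
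$\lambda_0=1$.  The terminal value of $p_\nu$ then converges to that in
\eqref{eq:pbar}.  The coefficients in \eqref{eq:p} converge uniformly to those
in \eqref{eq:pbar}, because $\beta I$ is bounded away from zero.  Hence
$w_\nu\to\bar w$ uniformly on $E$, and \eqref{eq:rule} applies for large
$\nu$.
\end{proof}

\subsection{Prescribing the signs of the switching function}

\begin{lem}\label{lem:design}
Let $\beta^0$ be compatible with $\rho$, and let $\bar z$ be an unvaccinated
trajectory for $\beta^0$ that exits transversally.  Suppose that
$\bar z(t_j)\in D_{\sigma_j}$ for some $0<t_1<\dots<t_m<\bar T$.  Then there
is a compatible $\beta$, as close to $\beta^0$ in the uniform norm as we wish,
for which $\bar z$ is still an unvaccinated trajectory and
\[
\bar w(t_j)>0\ \text{ if }\sigma_j=1,\qquad
\bar w(t_j)<0\ \text{ if }\sigma_j=0 .
\]
If $\rho(\bar z(t_j))>0$ for all $j$, we can also arrange that
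$\beta_I\ge\beta^0_I$ everywhere.
\end{lem}

\begin{proof}
\emph{Construction.}  Write $\bar z$ as a $C^1$ graph $I=J(S)$.  Let
$\chi(S)\ge0$ be smooth, positive at the points $\bar S(t_j)$, and supported
in small neighbourhoods of them.  For $A\ge1$ and $\delta>0$, put
\[
\beta(S,I)=\beta^0(S,I)+\delta\arctan\Bigl(\frac A\delta\,
\chi(S)\,\rho(S,J(S))\,\bigl(I-J(S)\bigr)\Bigr),
\]
where the last term is zero outside the support of $\chi$.  This function is
$C^1$, and $|\beta-\beta^0|\le\pi\delta/2$.  We fix $\delta$ so small that
$\beta$ is compatible for every $A$.  On the graph of $J$ we have
$\beta=\beta^0$, so $\bar z$ is unchanged.  If $\rho(\bar z(t_j))>0$ for all
$j$ and the support of $\chi$ is small, then $\beta_I\ge\beta^0_I$.  Along
$\bar z$,
\[
\bar\kappa=\kappa^0+A\omega\rho,\qquad
\kappa^0:=1+I\beta^0_I/\beta^0,\qquad
\omega:=\chi I/\beta^0\ge0 .
\]
All constants below are independent of $A$.

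\emph{A bound on $\bar p$.}  From \eqref{eq:pbar} and $x+x^2\ge-\frac14$,
\[
\bar p\,\dot{\bar p}
=A\omega\,(\rho\bar p+\rho^2\bar p^2)+\kappa^0\bar p
+(\kappa^0\rho-I\rho_I)\,\bar p^2\ \ge\ -C(A+\bar p^2).
\]
The value $\bar p(\bar T)$ does not depend on $A$.  Gronwall's inequality,
applied backward in time, gives $|\bar p|+|\bar w|\le C\sqrt A$ on
$[0,\bar T]$.

\emph{The sign at $t_j$.}  Choose $\ell>0$ such that $\bar z\in D_{\sigma_j}$
and $\omega>0$ on $[t_j,t_j+\ell]\subset(0,\bar T)$.  On this interval
$\bar p=(\bar w-1)/\rho$, and \eqref{eq:wbar} becomes
\[
\dot{\bar w}=g+b\,\bar w,\qquad
g:=-\frac{G\dot S}{\rho},\qquad
b:=A\omega\rho^2+\rho\kappa^0-g .
\]
The function $g$ is independent of $A$, is bounded away from zero, and has the
sign of $\rho G$.  For large $A$ we have $b_1A\le b\le b_2A$ with constants
$b_1,b_2>0$.  Now
\[
\bar w(t_j)=\bar w(t_j+\ell)\exp\Bigl(-\int_{t_j}^{t_j+\ell}b\Bigr)
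-\int_{t_j}^{t_j+\ell}g(t)\exp\Bigl(-\int_{t_j}^tb\Bigr)\de t .
\]
The first term is $O(\sqrt A\,e^{-b_1A\ell})$.  The second has absolute value
at least a positive multiple of $1/A$.  For large $A$, then, $\bar w(t_j)$ has
the sign of $-\rho G$ for every $j$, as required.
\end{proof}

\subsection{The classification}

\begin{thm}\label{thm:patterns}
Let $\rho$ be a growth rate satisfying Assumption~\ref{ass:N}, and let
$\sigma=\sigma_1\cdots\sigma_m$ be a pattern.  The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For some model in $\cM(\rho)$ and some initial state, some optimal
control contains $\sigma$.
\item There are points $Q_j\in D_{\sigma_j}$ with $Q_1\lto\cdots\lto Q_m$.
\item There are a compatible $\beta$, an initial state, and nondegenerate
intervals $E_1<\dots<E_m$ such that, for all sufficiently small $U$, every
optimal control has $E_j\subset(0,T)$ and equals $\sigma_j$ a.e.\ on $E_j$ for
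all $j$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by
Proposition~\ref{prop:necessary}.  Assume (b).  By
Lemma~\ref{lem:routes}(i) and (ii), there is a route $J$, with coefficient
$\theta$, that passes through $Q_1,\dots,Q_m$ at interior points and ends in
$\{S<S_\flat\}$.  Choose $[S_-,S_+]$ in the interior of its domain, with
$S_-<S_\flat$ and with the abscissae of all $Q_j$ in $(S_-,S_+)$.

We first make $\theta$ smooth.  Let $\theta_\nu=\theta*\varphi_\nu$, where
$\varphi_\nu$ are standard mollifiers.  Then $c\le\theta_\nu\le1/c$ and
$\theta_\nu\to\theta$ in $L^1(S_-,S_+)$.  The solutions of
$J_\nu'=-\theta_\nu\rho(S,J_\nu)$ with $J_\nu(S_+)=J(S_+)$ converge uniformly
to $J$ on $[S_-,S_+]$.  By uniform continuity of $\rho$,
\[
\theta_\nu(S)\,\rho(S,J_\nu(S))
=\int\varphi_\nu(S-s)\,\theta(s)\,\rho(s,J(s))\,\de s+o(1)\le1-c+o(1)
\]
uniformly in $S$.  Fix a large $\nu$.  Then $J_\nu$ is a route, and it visits
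the open sets $D_{\sigma_1},\dots,D_{\sigma_m}$ in this order.

The function $\hat\beta=1/(S\theta_\nu(S))$ satisfies $\hat\beta>0$ and
$\hat\beta S>\rho$ in a neighbourhood of the graph of $J_\nu$.  Let $\zeta$ be
a smooth cutoff with values in $[0,1]$, supported in that neighbourhood and
equal to one on the graph.  If $K$ is a compatible constant, then
$\beta^0=\zeta\hat\beta+(1-\zeta)K$ is compatible.  Unvaccinated trajectories
satisfy $\de I/\de S=-\rho/(\beta^0S)$, so the one starting at
$(S_+,J_\nu(S_+))$ follows $J_\nu$ down to $S_-$.  It exits transversally by
\eqref{eq:flat}.  Lemmas~\ref{lem:design} and~\ref{lem:slow} now give (c).
\end{proof}

\section{The exact single switch criterion}\label{sec:single}

For the pattern $10$, condition (b) can be expressed through the horizontal
sections of $|\rho|$.

\begin{assumption}[Valley condition]\label{ass:V}
\leavevmode
\begin{enumerate}[label=(V\arabic*)]
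\item For each $I\in(\eps,1)$ there is $n(I)\in[0,1-I]$ such that
$|\rho(\cdot,I)|$ is strictly decreasing on $[0,n(I)]$ and strictly increasing
on $[n(I),1-I]$.
\item The function $n$ is nonincreasing on every interval of levels $I$ on
which $\rho(n(I),I)\ne0$.
\end{enumerate}
\end{assumption}

Note that (V1) implies Assumption~\ref{ass:N}.

\begin{thm}\label{thm:single}
Let $\rho$ be a growth rate satisfying Assumption~\ref{ass:N}.  The following
are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every model in $\cM(\rho)$ and every initial state, every optimal
control has the single switch form \eqref{eq:single}.
\item The valley condition holds.
\end{enumerate}
In particular, (a) holds if $\rho(\cdot,I)$ is strictly increasing for every
$I\in(\eps,1)$.  In that case $\tau<T$, and $\dot I>0$ on $(0,\tau)$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:patterns}, (a) holds if and only if no route leads from
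$D_1$ to $D_0$.

\emph{Necessity of (V1).}  Suppose that there is no such route, and fix a
level $I$.  By Lemma~\ref{lem:routes}(ii), no point of $D_0$ on this level
lies to the left of a point of $D_1$ on it.  Let $n(I)$ be the supremum of
$\{S:(S,I)\in D_1\}$, or zero if this set is empty.  Then
$\partial_S(\rho^2)\le0$ to the left of $n(I)$ and $\partial_S(\rho^2)\ge0$ to
the right.  The monotonicity is strict by Assumption~\ref{ass:N}.

\emph{Necessity of (V2).}  If (V2) fails, there are levels $I_b<I_a$ with
$n(I_b)<n(I_a)$ such that $\rho$ has no zero in
$\overline\Omega\cap\{I_b\le I\le I_a\}$.  Since $\rho(0,I)<0$, it is negative
there.  By (V1) we can choose $n(I_b)<S_b<S_a<n(I_a)$ with $(S_a,I_a)\in D_1$
and $(S_b,I_b)\in D_0$.  The segment joining these points lies in $\Delta$ and
has a positive slope $q$.  It is a route from $D_1$ to $D_0$, with
$\theta=q/|\rho|$.

\emph{Sufficiency.}  Assume (b).  The function $n$ is continuous, because
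$n(I)$ is the unique minimizer of $|\rho(\cdot,I)|$ on $[0,1-I]$.  Also
$D_1\subset\{S<n(I)\}$ and $D_0\subset\{S>n(I)\}$.  Suppose that a route $J$
leads from $D_1$ to a point of $D_0$ with abscissa $S_b$.  Let $\hat S$ be the
smallest $S>S_b$ with $S=n(J(S))$, and put $\hat I=J(\hat S)$.  By (V1),
$\rho(S,\hat I)<0$ for $S<\hat S$.  Comparison with the constant $\hat I$ in
\eqref{eq:route} therefore gives $J\le\hat I$ on $[S_b,\hat S]$.

Fix $S\in[S_b,\hat S)$.  We have $n(J(S))<S<n(\hat I)$, so $J(S)<\hat I$ and
there is a least level $I'\in(J(S),\hat I)$ with $n(I')=S$.  Then $n<n(I')$ on
$[J(S),I')$.  If $\rho(n(I'),I')$ were nonzero, (V2) would make $n$
nonincreasing near $I'$, which is impossible.  Hence $\rho(S,I')=0$, and
\[
|\rho(S,J(S))|\le\bigl(\max_{\overline\Omega}|\rho_I|\bigr)
\bigl(\hat I-J(S)\bigr).
\]
It follows that $|J'|\le C|J-\hat I|$ a.e.\ on $[S_b,\hat S]$.  Gronwall's
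inequality gives $J\equiv\hat I$ there, contradicting $J(S)<\hat I$.

\emph{The monotone case.}  If $\rho(\cdot,I)$ is strictly increasing, then
(V1) holds with $n(I)$ equal to its zero, or to $1-I$ if it has none.
Condition (V2) follows.  Take $u$ equal to zero everywhere on $(0,\tau)$, and
let $0<t<\tau$.  By Lemma~\ref{lem:terminal}, a route leads from $z(t)$ to
$D_0$, and $D_0\subset\{\rho>0\}$ because $G\ge0$.
Lemma~\ref{lem:routes}(iv) gives $\rho(z(t))>0$.  Hence $I(\tau)\ge I_0>\eps$
and $\tau<T$.
\end{proof}

That a delay ends before the peak was known for constant rates
\citep{Bolzoni} and under \eqref{eq:PJK} \citep{PJK}.

\begin{rem}
Theorem~\ref{thm:single} applies to all rates that depend on $I$ alone, since
then $G=\beta>0$.  An example is $\beta=\beta_0/(1+aI^2)$ \citep{XiaoRuan},
which violates \eqref{A3} when $a>1$.  It also applies to some nonmonotone
growth rates.  If $\rho\le0$ and $G$ has the sign of $S_*-S$ for some
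$S_*\in(0,1)$, the valley condition holds with $n(I)=\min\{S_*,1-I\}$.  On a
level where $\rho$ takes a positive value, however, (V1) says exactly that
$\rho$ is strictly increasing in $S$.
\end{rem}

\begin{rem}
Necessity in Theorem~\ref{thm:single} refers to the class $\cM(\rho)$.  It is
not a statement about each individual model in the class.  It shows that, with
$U=1$, the valley condition is the weakest sufficient hypothesis among those
that, like $G>0$, imply Assumption~\ref{ass:N} and depend only on the growth
rate up to a positive factor.
\end{rem}

The monotonicity requirement on $\{\rho>0\}$ cannot be relaxed by imposing
\eqref{A3}.

\begin{cor}\label{cor:A3necessary}
Let $\rho$ be a growth rate with $\rho>0$ and $G<0$ at some point of $\Delta$.
Then there are a model in $\cM(\rho)$ satisfying \eqref{A3} and an initial
state from which every optimal control contains $101$.
\end{cor}

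\begin{proof}
The given point lies in $D_1$.  Since $\rho<0$ at $S=0$, there is a point to
its left, on the same level, with $\rho>0$ and $G>0$.  Take $\beta^0=K$
constant and start slightly to the right of the given point.  As $K\to\infty$,
the unvaccinated trajectory becomes horizontal down to $S=S_\flat/2$.  For
large $K$ it therefore visits $D_1\cap\{\rho>0\}$, then $D_0\cap\{\rho>0\}$,
then $\{\rho=0\}$, and it exits transversally.  Apply Lemma~\ref{lem:design}
to the first two visits.  This gives $\beta$ with $\beta_I\ge0$, so \eqref{A3}
holds.  At the third visit $\bar w=1$.  Lemma~\ref{lem:slow} finishes the
proof.
\end{proof}

\section{Sharp switching bounds outside the single switch regime}
\label{sec:count}

\subsection{The number of switches}

\begin{thm}\label{thm:count}
Let $k\ge0$, and suppose that the zeros of $G$ in $\Delta$ lie on $k$ vertical
lines.
\begin{enumerate}[label=(\roman*)]
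\item Every optimal control is bang-bang with at most $2k+1$ switches.
\item If \eqref{A3} also holds, there are at most $k+1$ switches.
\end{enumerate}
For every $k$ and every $\eps$, each bound is attained by all optimal controls
of some model satisfying the corresponding hypotheses, from some initial
state.
\end{thm}

\begin{proof}
\emph{Bound (i).}  Assumption~\ref{ass:N} holds.  The lines divide $\Delta$
into at most $k+1$ relatively closed strips, and on each of them $G\ge0$ or
$G\le0$.  By Lemma~\ref{lem:routes}(iv), no route within one strip leads from
$D_1$ to $D_0$.  In a chain $Q_1\lto\cdots\lto Q_m$ as in
Proposition~\ref{prop:necessary}, the points in a given strip are consecutive,
and any three consecutive points include a passage from $D_1$ to $D_0$.  Hence
$m\le2k+2$, and no optimal control contains a pattern of length $2k+3$.

\emph{Bound (ii).}  Here we extend the integrating factor argument of
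\citet{PJK}, allowing $\lambda_0=0$.  By \eqref{A3}, $\kappa>0$ in
\eqref{eq:p}.  With $M(t)=\exp\int_0^t(I\rho_I-\kappa\rho)$ we have
$\frac{\de}{\de t}(Mp)=\lambda_0M\kappa$.  If $\lambda_0>0$, then $Mp$ is
strictly increasing.  If $\lambda_0=0$, it is constant, and positive because
$p(T)>0$.  So $p$ has at most one zero.  With
$\mu(t)=\exp(-\int_0^t\beta_SSI)$, equation \eqref{eq:adjoint} gives
\begin{equation}\label{eq:mupsi}
\frac{\de}{\de t}(\mu\psi)=\mu\,pSG .
\end{equation}
The right side is continuous.  Since $S$ decreases strictly, it has at most
$k+1$ zeros in $(0,T)$.  By Rolle's theorem and $\psi(T)=0$, the function
$\psi$ has at most $k+1$ zeros in $(0,T)$.  Now use \eqref{eq:rule}.

\emph{Sharpness of (i).}  Let $\rho=\rho(S)$ be a polynomial of degree $k+1$
with $\rho(0)<0$ and with $k+1$ simple zeros in $(0,1-\eps)$.  Then $G$ has
$k$ zeros, and $\rho G$ has $2k+1$ simple zeros in $(0,1-\eps)$.  A nearly
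horizontal route just above the level $\eps$ visits $D_0$ and $D_1$
alternately $2k+2$ times.  Theorem~\ref{thm:patterns}(c) gives a model and an
initial state for which every optimal control has at least $2k+1$ switches.

\emph{Sharpness of (ii).}  Take $0<s_0<s_1<\dots<s_k<S_0<1-\eps$ and
$I_0\in(\eps,1-S_0)$.  Let $\rho=\rho(S)$ be smooth, negative for $S<s_0$ and
positive for $S>s_0$, such that the zeros of $\rho'$ are $s_1,\dots,s_k$, all
simple.  Let $\beta^0$ be a compatible constant.  The unvaccinated trajectory
from $(S_0,I_0)$ rises until $S=s_0$ and later exits transversally.  While it
rises, it visits $D_0$ and $D_1$ alternately $k+1$ times, ending in $D_0$.
Lemma~\ref{lem:design} gives $\beta$ with $\beta_I\ge0$ for which $\bar w$
alternates in sign at these visits and is negative at the last one.  At
$S=s_0$ we have $\bar w=1$.  By Lemma~\ref{lem:slow}, for small $U$ every
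optimal control has at least $k+1$ switches.
\end{proof}

\begin{rem}\label{rem:singular}
The lines in Theorem~\ref{thm:count} cannot be replaced by arbitrary lines,
even under \eqref{A3}.  Take
\[
U=1,\qquad\beta=1,\qquad\gamma=1+S-\tfrac12(S-I)^2,\qquad
\eps<S_0=I_0\le\tfrac12 .
\]
Then $\rho=-1+\frac12(S-I)^2$ and $G=S-I$.  Since $\rho\ge-1$, we have
$T\ge\log(I_0/\eps)$, with equality exactly when $S\equiv I$ on $[0,T]$.  This
happens for the control $u(t)=1-I_0e^{-t}$ and for no other.  The unique
optimal control thus takes all its values in $(0,1)$.
\end{rem}

\subsection{Growth rates with one maximum}

\begin{cor}\label{cor:ridge}
Assume \eqref{A3}, and suppose that $G$ has the sign of $S_*-S$ on
$\overline\Omega$ for some $S_*\in(0,1)$.  Then for every optimal control
there are $0\le\tau_1\le\tau_2\le T$ such that $u=0$ a.e.\ on
$(\tau_1,\tau_2)$ and $u=1$ a.e.\ on the rest of $(0,T)$.
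\end{cor}

\begin{proof}
If $S(T)\ge S_*$, then $G\ne0$ on $(0,T)$, and the proof of
Theorem~\ref{thm:count}(ii) gives at most one switch.  If $S(T)<S_*$, there
are at most two switches, and $pG>0$ near $T$.  By \eqref{eq:mupsi}, $\psi<0$
just before $T$, so the last phase has $u=1$.  In both cases the control has
the stated form.
\end{proof}

\begin{rem}
The numerical counterexamples of \citet{PJK} belong to their families (B) and
(C).  These have $\gamma=\gamma_0+cI$ and, respectively,
\[
\beta=\beta_0e^{aI-bS},\qquad
\beta=\beta_0(1+aI)^{q}(1-bS)^{r}\quad(b<1),
\]
with $\beta_0,\gamma_0>0$ and the other parameters nonnegative.  Both satisfy
\eqref{A3}, and $G$ has the sign of $1-bS$ and of $1-(r+1)bS$, respectively.
Whenever $G>0$ fails on $\Omega$, Corollary~\ref{cor:ridge} applies.  Hence
there are no singular arcs, and the two-parameter family of controls searched
in that paper contains every optimal control.  That both switches are present
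at their particular parameter values still rests on their computations.  The
next result gives a proof for other parameter values.
\end{rem}

\begin{prop}\label{prop:two}
Let the rates be as in Corollary~\ref{cor:ridge}, and suppose that $S_0>S_*$
and $\rho(S_0,I_0)=0$.  For every sufficiently small $\eps$ there is $U_0>0$
such that, for $U<U_0$, every optimal control has exactly two switches and the
profile $1\to0\to1$.
\end{prop}

\begin{proof}
Consider the unvaccinated trajectory on $[0,\infty)$, which does not depend on
$\eps$.  Since $\dot\rho=G\dot S+I\rho_I\rho$, we have $\rho>0$ for $t>0$ as
long as $S\ge S_*$.  Fix such a time $t_1$.  By \eqref{eq:intI} there is
$t_2>t_1$ at which $\rho<0$, and necessarily $S(t_2)<S_*$.  On $[t_2,\infty)$
the function $G$ is bounded below by a positive constant, so $\rho$ stays
negative.  Also $S\ge S_0\exp(-\beta_{\max}/\gamma_{\min})$ by
\eqref{eq:intI}.  For small $\eps$ we have $\bar T>t_2$ and the exit is
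transversal.  Moreover $\bar T\to\infty$ as $\eps\to0$.

On $[t_2,\bar T]$ put $\xi=\bar w/(\beta I\rho)=(\bar p+1/\rho)/(\beta I)$.
Using \eqref{eq:wbar} and
$\frac{\de}{\de t}\log(\beta I)=\rho\bar\kappa-\beta_SSI$, we find
\[
\dot\xi=I(S\beta_S-\rho_I)\,\xi+\frac{SG}{\rho^2},\qquad\xi(\bar T)=0 .
\]
The coefficient of $\xi$ is absolutely integrable on $[t_2,\infty)$ by
\eqref{eq:intI}, and the last term is bounded below by a positive constant.
Hence $\xi(t_2)\le-c\,(\bar T-t_2)$ with $c>0$ independent of $\eps$, and
$\bar p(t_2)\to-\infty$ as $\eps\to0$.  On $[t_1,t_2]$ the function $\bar p$
solves a scalar linear equation that does not depend on $\eps$, so
$\bar p(t_1)\to-\infty$ too.  For small $\eps$ we conclude that
\[
\bar w(0)=1,\qquad\bar w(t_1)<0,\qquad\bar w(t_2)>0 .
\]
By Lemma~\ref{lem:slow}, every optimal control contains $101$ when $U$ is
small.  Corollary~\ref{cor:ridge} excludes further switches.
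\end{proof}

An explicit instance in family (C) is $\beta=4-3S$, $\gamma=\frac54$ and
$(S_0,I_0)=(\frac56,\frac16)$, for which $S_*=\frac23$.

\subsection{Objectives that include burden}

\begin{cor}\label{cor:burden}
Let $L:[0,1]\to(0,\infty)$ be continuous and let $\Phi:[0,1]\to\mathbb R$ be
arbitrary.  Let $u$ be any minimizer of
\[
\int_0^TL(I)\,\de t+\Phi\Bigl(\max_{[0,T]}I\Bigr).
\]
If the valley condition holds, $u$ has the form \eqref{eq:single}.  If the
zeros of $G$ in $\Delta$ lie on $k$ vertical lines, $u$ is bang-bang with at
most $2k+1$ switches.
\end{cor}

\begin{proof}
Optimality enters Section~\ref{sec:comparison} only through the comparison of
two arcs on which $I$ runs monotonically through the same levels.  Exchanging
such arcs leaves $\max I$ unchanged, and the running cost of each is
$\int L(I)\,|\rho|^{-1}\de\eta$.  The arc with the larger $|\rho|$ is still
strictly better, so Proposition~\ref{prop:necessary} holds for $u$.  The
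proofs of Theorems~\ref{thm:single} and~\ref{thm:count}(i) show that the
chains needed for the excluded patterns do not exist.
\end{proof}

\section{Conclusion}

For a growth rate $\rho$ without flat pieces in $S$, the patterns that occur
in optimal controls of models in $\cM(\rho)$ are exactly those traced by
routes through $\{\rho G>0\}$ and $\{\rho G<0\}$.  The single switch property
holds throughout this class if and only if $\rho$ satisfies the valley
condition, and monotonicity of the incidence in $I$ plays no part in it.  That
monotonicity matters once $G$ changes sign: for zeros on $k$ vertical lines,
it lowers the maximal number of switches from $2k+1$ to $k+1$.

The models that realize a given pattern have a small vaccination capacity.  We
have not classified the patterns when the growth rate and the capacity are
both prescribed, nor within the subclass of models that satisfy \eqref{A3}.

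\end{document}
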